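# BI-CONVEX FUNCTIONS ON FINITE DOMAINS

Claude

*Autonomous unpublished manuscript*

A real function on $\mathbb R^n\times\mathbb R$ is bi-convex if it is convex in each of its two arguments. We prove that, for some large $n$, there is a fixed finite domain on which no algorithm can recognize the rational-valued restrictions of bi-convex functions. Undecidability is also proved for hulls of finite sets in high dimension, for a form of risk aversion with many commodities, and for cheap talk of unbounded length with many types.

## 1. Introduction

Peters and Wakker (1987) determined what convexity means for a function observed on only part of a linear space: a convex extension exists exactly when Jensen's inequality holds wherever it can be tested. On a finite domain this is a finite system of linear inequalities. Many models, however, require convexity only within each of two groups of variables. Risk attitudes towards separate attributes are one example, and games with incomplete information are another.

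This paper shows that no test exists for the weaker property if the first group is large enough. The second group may consist of one variable, observed at five levels. Section 2 embeds polynomial inequalities over the natural numbers in the extension problem, and finds the exact degree of unsolvability. Section 3 treats hulls of finite sets. Section 4 has applications to risk aversion and to cheap talk, and section 5 indicates what remains open.

## 2. The embedding theorem

Let $T$ be a finite subset of $\mathbb R^n\times\mathbb R$, and $f$ a function from $T$ to $\mathbb R$.

**Definition 1.** A function $F:\mathbb R^n\times\mathbb R\to\mathbb R$ is *bi-convex* if $F(\cdot,y)$ is convex for every $y$, and $F(x,\cdot)$ is convex for every $x$. The function $f$ is *extendable* if it is the restriction of a bi-convex function.

Bi-convexity was studied by Aumann and Hart (1986); Gorski, Pfeuffer and Klamroth (2007) give a survey. For ordinary convexity, the extension problem can be solved in polynomial time [Bhaskar and Kumar (2018)]. For convexity in every single coordinate, which covers the case $n=1$, it is a linear program on the grid generated by $T$ [Matoušek and Plecháč (1998)]. We shall use that bi-convex functions are locally Lipschitz [Dacorogna (2008, Theorem 2.31)].

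Write $\mathbb N=\{0,1,\dots\}$ and $J=\{-2,-1,0,1,2\}$. The maximum norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. For integers $\nu,\delta\ge1$, let $W$ be the space of real polynomials in $\nu$ variables of degree at most $\delta$. A polynomial is identified with its vector of coefficients. It is called *non-negative*, or *bounded below*, if it is so **on $\mathbb N^\nu$**.

**Theorem 1 (embedding theorem).** *For all $\nu,\delta$ there exist $n$, a finite set $T\subset\mathbb Q^n\times J$, and a linear map $P\mapsto f_P$ from $W$ to $\mathbb R^T$ with rational coefficients, such that $f_P$ is extendable if and only if $P$ is non-negative. The same statement holds with 'bounded below' in place of 'non-negative'.*

The proof uses two lemmas.

**Lemma 1.** *Let $g_j:\mathbb R^n\to\mathbb R$, $j\in J$, be sublinear (convex and positively homogeneous), with*

$$2g_j\le g_{j-1}+g_{j+1}\qquad(j=-1,0,1).\tag{1}$$

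*Then there is a bi-convex $F$ with $F(\cdot,j)=g_j$ for all $j\in J$.*

*Proof.* Take $L$ with $|g_j(x)|\le L\|x\|$ for all $x$ and $j$. Between consecutive elements of $J$, interpolate affinely in $y$. For $\pm y\ge2$, put $F(x,y)=g_{\pm2}(x)+2L(|y|-2)\|x\|$. Each $F(\cdot,y)$ is a combination of convex functions with non-negative weights. Each $F(x,\cdot)$ is continuous and piecewise affine, and its slopes are non-decreasing by (1) and the choice of $L$. Q.E.D.

The next lemma is the main step. It shows that finitely many values can impose a recursive condition on the subgradients of an extension.

**Lemma 2.** *Let $A,B,C$ be rational $k\times d$ matrices, and $n=k+2d$. There exist a finite set $T\subset\mathbb Q^n\times J$ and a rational linear map $c\mapsto f^c$ from $\mathbb R^k$ to $\mathbb R^T$ for which (i) and (ii) are equivalent:*

*(i) $f^c$ is extendable.*

*(ii) There is a non-empty bounded set $K\subset\mathbb R^d$ such that, for every $p\in K$, some $p',p''\in K$ satisfy*

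$$Ap+Bp'+Cp''\le c.\tag{2}$$

*Proof.* Write $s=(w,\alpha,\beta)\in\mathbb R^k\times\mathbb R^d\times\mathbb R^d$, and define five polyhedra:

$$\begin{aligned}
\Pi_0&=\{s: w=A\alpha,\ \alpha=\beta\},\\
\Pi_1&=\{s: w+4B\alpha\le c\},&\Pi_2&=\{s:\alpha=0\},\\
\Pi_{-1}&=\{s: w+4C\beta\le c\},&\Pi_{-2}&=\{s:\beta=0\}.
\end{aligned}$$

Count each equation as two inequalities. Then $\Pi_j$ is given by a list of inequalities $s\cdot x\le b$. The vectors $x$ in this list are distinct, non-zero, rational and independent of $c$, and each $b$ is zero or a coordinate of $c$. For each such inequality, put $(x,j)$ in $T$ and set $f^c(x,j)=b$. Also put the five points $(0,j)$ in $T$, with value zero. Note that $\Pi_0$ consists of the vectors $s^0(p):=(Ap,p,p)$.

Suppose (i), and let $F$ be an extension. Let

$$K_j=\{s: s\cdot x\le F(x,j)\text{ for all }x\}$$

be the subdifferential of $F(\cdot,j)$ at the origin. It is non-empty and bounded [Rockafellar (1970, Theorem 23.4)], and the prescribed values give $K_j\subset\Pi_j$. If $s\in K_j$ and $|j|\le1$, then convexity in $y$ gives $2s\cdot x\le F(x,j-1)+F(x,j+1)$ for all $x$. The subdifferential of this sum at the origin is the sum of the subdifferentials [Rockafellar (1970, Theorem 23.8)]. Hence

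$$2K_j\subset K_{j-1}+K_{j+1}\qquad(j=-1,0,1).\tag{3}$$

The set $K=\{p:s^0(p)\in K_0\}$ is non-empty and bounded. Let $p\in K$. By (3), $2s^0(p)=s^++s^-$ with $s^\pm=(w^\pm,\alpha^\pm,\beta^\pm)\in K_{\pm1}$. Again by (3), $2s^+\in K_0+K_2$. Since $\alpha$ vanishes on $K_2$, the vector $p':=2\alpha^+$ belongs to $K$. In the same way $p'':=2\beta^-$ belongs to $K$. The inclusions $K_{\pm1}\subset\Pi_{\pm1}$ now give

$$w^++2Bp'\le c,\qquad w^-+2Cp''\le c.$$

Adding these, and using $w^++w^-=2Ap$, we obtain (2).

Conversely, suppose (ii), and choose $p',p''$ for every $p\in K$. With $p$ ranging over $K$, let $K_0$ consist of the vectors $s^0(p)$, let $K_1$ consist of the vectors

$$s^+(p)=(Ap-Bp'+Cp'',\ \tfrac12p',\ 2p-\tfrac12p'')\quad\text{and}\quad(c-2Bp,\ \tfrac12p,\ 0),$$

and let $K_{-1}$ consist of the vectors

$$s^-(p)=(Ap+Bp'-Cp'',\ 2p-\tfrac12p',\ \tfrac12p'')\quad\text{and}\quad(c-2Cp,\ 0,\ \tfrac12p).$$

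Then $2\alpha\in K$ on $K_1$, and $2\beta\in K$ on $K_{-1}$. Put

$$K_2=\{2s-s^0(2\alpha):s\in K_1\},\qquad K_{-2}=\{2s-s^0(2\beta):s\in K_{-1}\}.$$

The five sets are non-empty and bounded. They satisfy (3): for $j=0$ because $s^+(p)+s^-(p)=2s^0(p)$, and for $j=\pm1$ by the definition of $K_{\pm2}$.

Moreover $K_j\subset\Pi_j$, where for $j=\pm1$ we use (2). Each $K_j$ contains a point at which all inequalities defining $\Pi_j$ are equalities; for $j=\pm1$ take a vector of the second kind. So the sublinear functions $g_j(x)=\sup\{s\cdot x:s\in K_j\}$ take the values prescribed by $f^c$. By (3) they satisfy (1), and Lemma 1 gives (i). Q.E.D.

*Proof of Theorem 1.* Define linear maps $S,R:W\to W$ by

$$(Sq)(m)=\kappa\,q(m_1+1,m_2,\dots,m_\nu),\qquad(Rq)(m)=q(m_2,\dots,m_\nu,m_1).$$

Here $\kappa>0$ is rational and so small that $\|Sq\|\le\|q\|$ for all $q$. Clearly $\|Rq\|=\|q\|$. The points that can be reached from $0$, by repeatedly raising the first coordinate by one and rotating the coordinates, are exactly those of $\mathbb N^\nu$. Therefore

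$$q\text{ is non-negative}\iff(Mq)(0)\ge0\text{ for every word }M\text{ in }S\text{ and }R,\tag{4}$$

the empty word included. Evaluating polynomials by matrix products is a known device; see Bell et al. (2008).

Apply Lemma 2 with $p=(p_1,p_2)\in W\times W$, and with the system

$$p_1(0)\ge0,\qquad p'=(Sp_1,Rp_1),\qquad p''=(p_2,P).\tag{5}$$

It has the form (2), with $A,B,C$ independent of $P$, and with $c$ a rational linear function of $P$. Set $f_P=f^c$.

If $P$ is non-negative, let $H$ be the set of non-negative $q$ with $\|q\|\le\|P\|$. Then $K=H\times H$ satisfies (ii) of Lemma 2.

Conversely, let $K$ satisfy (ii), and let $H$ be the set of first components of its elements. The equation for $p''$ shows that all second components lie in $H$, and then that $P\in H$. The equation for $p'$ shows that $S$ and $R$ map $H$ into itself. Since $q(0)\ge0$ on $H$, (4) implies that $P$ is non-negative.

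For the second statement, omit from (5) the equation for the constant coefficient of the second component of $p''$. The same argument shows that a set $K$ exists if and only if $P+t$ is non-negative for some real constant $t$. Q.E.D.

Quadratic polynomials in one variable already rule out a description by finitely many polynomial inequalities.

**Example 1.** Let $\nu=1$ and $\delta=2$, so that $d=6$, $k=25$ and $n=37$. For $t\ge0$, the polynomial $(m-t)^2-\frac14$ is non-negative exactly when $t\in\frac12+\mathbb N$. This set is not semi-algebraic. So the extendable functions on the corresponding $T\subset\mathbb R^{37}\times\mathbb R$ do not form a semi-algebraic set.

Let $E_0,E_1,\dots$ be the standard list of the recursively enumerable (r.e.) subsets of $\mathbb N$. By the theorem of Davis, Putnam, Robinson and Matiyasevich, every r.e. set of tuples of natural numbers is a projection of the set of zeros, in natural numbers, of an integer polynomial [Matiyasevich (1993)]. So there is one integer polynomial $D$ with

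$$l\in E_i\iff D(i,l,v)=0\text{ for some tuple }v\text{ of natural numbers}.\tag{6}$$

The polynomial $D(i,\cdot,\cdot)^2-1$ is non-negative exactly when $E_i$ is empty. Hence, for suitable fixed $\nu$ and $\delta$, non-negativity of rational $P\in W$ is undecidable. By scaling, this remains true for $\|P\|\le1$.

A set is in $\Sigma^0_2$ if it can be defined by a decidable relation preceded by quantifiers $\exists\,\forall$ over $\mathbb N$. It is *$\Sigma^0_2$-complete* if, in addition, every set in $\Sigma^0_2$ reduces to it by a computable map.

**Theorem 2 (undecidability theorem).** *There exist $n$ and a finite set $T\subset\mathbb Q^n\times J$ such that the set of extendable $f\in\mathbb Q^T$ is $\Sigma^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable.*

*Proof.* The polynomials $P_i(l,v)=l\,(D(i,l,v)^2-1)$ all lie in one space $W$. By (6), the negative values of $P_i$ are the numbers $-l$ with $0<l\in E_i$. So $P_i$ is bounded below exactly when $E_i$ is finite. The set of such $i$ is $\Sigma^0_2$-complete [Soare (1987, ch. IV)], and the second statement of Theorem 1 reduces it to extendability on a fixed $T$.

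It remains to show that extendability is in $\Sigma^0_2$. Let $F$ extend $f$. Take $r$ with $\|z\|\le r$ on $T$, and $N$ with $|F(z)|\le N$ for $\|z\|\le r+2$. The convex function $h(z)=3N(\|z\|-r)-N$ is at most $F$ for $\|z\|\le r$, and at least $F$ for $r+1\le\|z\|\le r+2$. As in Müller and Šverák (2003), define

$$\tilde F(z)=\begin{cases}\max\{F(z),h(z)\}&\text{if }\|z\|<r+2,\\ h(z)&\text{if }\|z\|>r+1.\end{cases}\tag{7}$$

Convexity along a line is a local property, so $\tilde F$ is bi-convex. It extends $f$ and is globally Lipschitz.

Consequently, $f$ is extendable if and only if, for some $L\in\mathbb N$, the following system in the unknowns $F(z)$, $z\in\mathbb Q^{n+1}$, has a solution:

- $F=f$ on $T$;
- $|F(z)-F(z')|\le L\|z-z'\|$ for all $z,z'$;
- $2F(\frac12z+\frac12z')\le F(z)+F(z')$ whenever $z$ and $z'$ have the same $x$ or the same $y$.

Indeed, a solution extends by continuity to a bi-convex function. The first two conditions confine each unknown to a compact interval. By Tychonoff's theorem, the system is solvable if and only if all its finite subsystems are. For a finite subsystem this is decidable by linear programming. Q.E.D.

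On finite domains, the restrictions of convex functions form polyhedral cones. In contrast, every bounded convex set with an effective description occurs in the bi-convex problem.

**Corollary 1.** *Let $\Omega\subset\mathbb R^r$ be bounded, and be the solution set of an r.e. family of weak linear inequalities with integer coefficients. Then there exist $n$, a finite $T\subset\mathbb Q^n\times J$ and an affine map $t\mapsto f_t$ from $\mathbb R^r$ to $\mathbb R^T$, such that $f_t$ is extendable if and only if $t\in\Omega$.*

*Proof.* Write the inequalities as $(a-b)\cdot(1,t)\ge0$, where $(a,b)$ ranges over an r.e. set $E\subset\mathbb N^{r+1}\times\mathbb N^{r+1}$. Take an integer polynomial $D'$ such that $(a,b)\in E$ exactly when $D'(a,b,v)=0$ for some $v$. Take $N$ with $\|(1,t)\|\le N$ on $\Omega$, and put

$$P_t(a,b,v)=(a-b)\cdot(1,t)+N\,D'(a,b,v)^2\sum_i(a_i+b_i).$$

The values of $P_t$ at the zeros of $D'$ are all non-negative if and only if $t\in\Omega$. For $t\in\Omega$ the other values are non-negative too, by the choice of $N$. Apply Theorem 1. Q.E.D.

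Peters and Wakker (1987) allow an extension to take the values $\pm\infty$. This does not restore decidability.

**Corollary 2.** *For some $n$ and some finite subset of $\mathbb Q^n\times J$, it is undecidable whether a rational-valued function on that subset has a bi-convex extension with values in $\mathbb R\cup\{-\infty,\infty\}$.*

*Proof.* Use the first statement of Theorem 1, with $\|P\|\le1$ and with $\nu,\delta$ such that non-negativity is undecidable. For non-negative $P$, the functions $g_j$ constructed there satisfy $|g_j(x)|\le L\|x\|$, with an integer $L$ independent of $P$. Take an integer $r\ge1$ with $\|x\|\le r$ on $T$. Add to $T$ the points $(\pm3re^i,j)$, with $e^i$ a unit coordinate vector and $j\in J$, and give them the value $3Lr$.

If $P$ is non-negative, then $\max\{F(x,y),\,2L\|x\|-3Lr\}$ extends the enlarged data. Conversely, for any extension $F$ and any $j\in J$, the function $F(\cdot,j)$ is bounded above near the origin and finite at the origin. So it never equals $-\infty$, and the origin is interior to its effective domain. The first half of the proof of Lemma 2 then applies unchanged, and $P$ is non-negative. Q.E.D.

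## 3. Hulls of finite sets

Let $Z\subset\mathbb R^n\times\mathbb R$ be finite. A *bi-martingale* is a bounded martingale $(x_t,y_t)_{t\in\mathbb N}$, with a deterministic starting point, in which $x_t$ and $y_t$ are held fixed at alternate steps.

**Definition 2.** The *bi-span* $Z^*$ is the set of starting points of bi-martingales whose limit is almost surely in $Z$. The *functional hull* $\hat Z$ is the set of points $z$ such that $F(z)\le\max_ZF$ for all bi-convex $F$.

The first notion comes from Hart (1985) and Aumann and Hart (1986). Algorithms for functional hulls are known for coordinatewise convexity [Matoušek and Plecháč (1998)], and for finitely many directions in the plane [Franěk and Matoušek (2009)]. The case $\mathbb R^2\times\mathbb R$ was considered by Kirchheim, Müller and Šverák (2003), and by Angulo and García-Gutiérrez (2018). Basu et al. (2025) study semi-algebraic descriptions of the smaller hulls generated by finitely many splittings.

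**Theorem 3.** *For all $\nu,\delta$ there is a finite set $Z$ of rational points in $W^3\times J$ with the following property. For $P\in W$ with $\|P\|\le1$, and $z_P=(P,0,0;0)$, these statements are equivalent:*

*(i) $P$ is non-negative.*

*(ii) $z_P\in Z^*$.*

*(iii) $z_P\in\hat Z$.*

*Hence, for one such $Z$, membership of rational points is undecidable both for $Z^*$ and for $\hat Z$.*

*Proof.* Let $Q$ be the box $\{q\in W:\|q\|\le1,\ q(0)\ge0\}$. Let $Z$ consist of the points

$$\begin{array}{lll}(2q,-Sq,0;1),&(0,q,0;2),&(-q,2q,0;0),\\ (2q,0,-Rq;-1),&(0,0,q;-2),&(-q,0,2q;0),\end{array}\tag{8}$$

where $q$ is a vertex of $Q$. A point of one of these forms, with any $q\in Q$, is called *terminal*. It is a convex combination of points of $Z$ having the same last coordinate.

Suppose (i). The non-negative polynomials of norm at most one lie in $Q$, and $S$ and $R$ preserve this class. Let $q$ belong to it. In each row below, the first point is the midpoint of the other two:

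$$\begin{array}{lll}
(q,0,0;0):&(q,0,0;1),&(q,0,0;-1);\\
(q,0,0;1):&(0,Sq,0;1),&(2q,-Sq,0;1);\\
(0,Sq,0;1):&(0,Sq,0;0),&(0,Sq,0;2);\\
(0,Sq,0;0):&(Sq,0,0;0),&(-Sq,2Sq,0;0).
\end{array}$$

In the last three rows the third point is terminal. Three similar rows lead from $(q,0,0;-1)$ to $(Rq,0,0;0)$; they use $R$, the third component and the levels $-1,-2$.

Start at $z_P$ and follow these rows by tossing a fair coin. When a terminal point is reached, split it into points of $Z$ at the next step at which $x$ may move, and stop. This is a bi-martingale. Each round of four steps reaches a terminal point with probability $7/8$, so (ii) holds.

Suppose (ii), and let $F$ be bi-convex. By Jensen's inequality, $F(x_t,y_t)$ is a bounded submartingale. Continuity of $F$ and bounded convergence give $F(z_P)\le\max_ZF$, which is (iii).

Finally, suppose that (i) fails. Put $\varphi(q)=\max\{0,-q(0)\}$ and

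$$\gamma(q)=\sup_M16^{-\ell(M)}\varphi(Mq),$$

where $M$ ranges over the words in $S$ and $R$, and $\ell(M)$ is the length of $M$. The function $\gamma$ is sublinear and $0\le\gamma(q)\le\|q\|$, so it is 1-Lipschitz. By (4), $\gamma(P)>0$. Every non-empty word ends in $S$ or $R$, whence

$$\gamma(q)\le\varphi(q)+\tfrac1{16}\gamma(Sq)+\tfrac1{16}\gamma(Rq).\tag{9}$$

Define sublinear functions of $x=(q,\alpha,\beta)\in W^3$ by

$$\begin{aligned}
g_0&=\gamma(2q+\alpha+\beta),\\
g_1&=\tfrac12\gamma(\alpha+\tfrac12Sq)+3\varphi(q)+3\|\beta\|,&g_2&=9\|q\|+9\|\beta\|,\\
g_{-1}&=\tfrac12\gamma(\beta+\tfrac12Rq)+3\varphi(q)+3\|\alpha\|,&g_{-2}&=9\|q\|+9\|\alpha\|.
\end{aligned}$$

The Lipschitz property and (9) give

$$\begin{aligned}
g_1+g_{-1}&\ge\tfrac14\gamma(Sq)+\tfrac14\gamma(Rq)+6\varphi(q)+\tfrac52(\|\alpha\|+\|\beta\|)\\
&\ge4\gamma(q)+2\|\alpha\|+2\|\beta\|\ \ge\ 2g_0,
\end{aligned}$$

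and

$$g_0+g_2\ge\gamma(\alpha)+7\|q\|+8\|\beta\|\ge2g_1.$$

Likewise $g_0+g_{-2}\ge2g_{-1}$. Lemma 1 yields a bi-convex $F$. It vanishes at all points (8), while $F(z_P)=2\gamma(P)>0$. So (iii) fails. Q.E.D.

If one point of the domain may vary, then even a large tolerance for errors in the values does not help.

**Corollary 3.** *For some $n$, no algorithm can distinguish the following two cases, given a finite $T\subset\mathbb Q^n\times J$ and $f:T\to\{0,1\}$: $f$ is extendable; or every bi-convex function differs from $f$ by at least $\frac12$ somewhere on $T$.*

*Proof.* Let $f=0$ on $Z$ and $f(z_P)=1$; the point $z_P$ is not in $Z$, because the vertices of $Q$ are non-zero. If $P$ is non-negative, the second case holds by (iii). Otherwise, a positive multiple of the function $F$ just constructed extends $f$. Q.E.D.

A real function of matrices is *rank-one convex* if it is convex along every line whose direction has rank one. The *rank-one convex hull*, used in the calculus of variations, is defined like $\hat Z$ with these functions.

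**Corollary 4.** *For some $n$ there is a finite set of rational $2\times(n+1)$ matrices such that membership of rational matrices in its rank-one convex hull is undecidable.*

*Proof.* Identify $(x,y)$ with the matrix with rows $(x,0)$ and $(0,y)$. These matrices form a subspace $V$, in which rank at most one means $x=0$ or $y=0$. So rank-one convex functions are bi-convex on $V$, and $\hat Z$ lies in the rank-one convex hull of $Z$.

For the converse within $V$ we use an argument of Šverák (1992). Let $F$ be bi-convex with $F(z)>\max_ZF$. After mollification, $F$ is smooth. With $\pi$ the orthogonal projection on $V$, put

$$\Phi(X)=F(\pi X)+\varepsilon|X|^2+\lambda|X-\pi X|^2.$$

Fix $\varepsilon>0$ so small that $\Phi(z)>\max_Z\Phi$. The second derivative of $\Phi$ in a unit rank-one direction $Y$ is

$$F''(\pi X)(\pi Y,\pi Y)+2\varepsilon+2\lambda|Y-\pi Y|^2.$$

This is positive when $Y\in V$. By compactness, for large $\lambda$ it is positive for all such $Y$ and all $X$ in any prescribed ball. The modification (7) then gives a rank-one convex function on the whole space that still separates $z$ from $Z$. Apply Theorem 3. Q.E.D.

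## 4. Applications to risk aversion and to cheap talk

Let a consequence $(x,y)$ consist of a commodity bundle $x\in\mathbb R^n$ and an amount of money $y$. A decision maker ranks simple lotteries by the expectation of a von Neumann–Morgenstern utility function $U:\mathbb R^n\times\mathbb R\to\mathbb R$. As in Keeney and Raiffa (1976), we consider the risk attitude towards one attribute while the other is held fixed.

**Definition 3.** The decision maker is *separately risk averse* if the expectation of a lottery is weakly preferred to the lottery, whenever either the bundle or the amount of money is certain.

Suppose that preferences are known only for lotteries over a finite set $\mathcal C$, where they are represented by $u:\mathcal C\to\mathbb Q$. Call $u$ *compatible* if some separately risk averse decision maker has these preferences. For aversion to all risks, the corresponding question is settled by the inequalities of Peters and Wakker (1987).

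**Theorem 4.** *There exist $n$ and a finite set $\mathcal C\subset\mathbb Q^n\times J$ such that the set of compatible $u\in\mathbb Q^{\mathcal C}$ is $\Sigma^0_2$-complete.*

*Proof.* Separate risk aversion means that $-U$ is bi-convex. The functions $U$ and $u$ induce the same preferences on lotteries over $\mathcal C$ exactly when they agree on $\mathcal C$ up to a positive affine transformation. So $u$ is compatible if and only if $-u$ is extendable. Take for $\mathcal C$ the set $T$ of Theorem 2. Q.E.D.

Some preference models are characterized on finite sets by an infinite but effective list of conditions, such as the cancellation conditions of Scott (1964). Theorem 4 excludes even this. If compatibility were the conjunction of an effective list of conditions, each checkable by an algorithm, then the incompatible $u$ would form an r.e. set.

We turn to communication. In a *sender–receiver game*, a type $k\in\{0,\dots,n\}$ is drawn from a prior $p$ and told to the sender. The receiver chooses an action $i$ from a finite set. The payoffs are $a^k(i)$ to the sender and $b^k(i)$ to the receiver. In the *long cheap talk* extension, the players first exchange simultaneous costless messages for infinitely many rounds, using a finite alphabet of at least two letters. Forges (1990) showed that an unbounded number of rounds can be needed.

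Let $G$ be the set of triples $(p,a,\beta)$ with the following properties. The vector $p$ is a probability vector, and $\beta=\max_ip\cdot b(i)$. Further, for some lottery $\mu$ over the maximizing actions,

$$a^k\ge\sum_i\mu_ia^k(i)\quad\text{for all }k,\text{ with equality if }p^k>0.\tag{10}$$

We use the main theorem of Aumann and Hart (2003). For a strictly positive prior $p$, it says that the long cheap talk extension has a Nash equilibrium with payoff $a^k$ to each type $k$, and $\beta$ to the receiver, if and only if there is a bounded martingale $(p_t,a_t,\beta_t)$ which starts at $(p,a,\beta)$, holds $p_t$ and $a_t$ fixed at alternate steps, and has its limit almost surely in $G$.

**Theorem 5.** *There is a fixed finite sender–receiver game with rational payoffs for which the following question is undecidable. Given a strictly positive rational prior, does the long cheap talk extension have a Nash equilibrium in which every type of the sender has expected payoff zero?*

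*Proof.* Take the set $Z\subset\mathbb R^n\times J$ of the last statement of Theorem 3, with $\mathbb R^n=W^3$. On $Z$ we have $\|x\|\le2$. Let $\psi$ be a rational affine bijection from $\mathbb R^n$ to $\{p\in\mathbb R^{n+1}:\sum p^k=1\}$ which maps all $x$ with $\|x\|\le2$ to strictly positive vectors. Let $\varepsilon>0$ be rational and smaller than all Euclidean distances between distinct vectors $\psi(x)$ with $(x,y)\in Z$.

For each $(x,y)\in Z$, with $\rho=\psi(x)$, introduce one *plain action* and $n+1$ *bets*. At belief $p$, the plain action gives the receiver

$$2\rho\cdot p-|\rho|^2=|p|^2-|p-\rho|^2,$$

and bet number $l$ gives this amount plus $\varepsilon(p^l-\rho^l)$. These expressions are affine in $p$, so they define rational payoffs for each type. The plain action gives the sender $0$ if the type is $0$, and $y$ otherwise. Every bet gives every type $1$.

This plain action is optimal at $p$ if and only if $p=\rho$. For if $p\ne\rho$, then $p^l>\rho^l$ for some $l$, and a bet is better. If $p=\rho$, the plain action gives $|\rho|^2$, whereas an action belonging to $\rho'$ gives at most $|\rho|^2-|\rho-\rho'|^2+\varepsilon|\rho-\rho'|\le|\rho|^2$.

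Let $\|P\|\le1$, and take the prior $\psi(P,0,0)$. We show that the required equilibrium exists exactly when $P$ is non-negative.

If $P$ is non-negative, take the bi-martingale $(x_t,y_t)$ of Theorem 3. Put $p_t=\psi(x_t)$ and $a_t=(0,y_t,\dots,y_t)$, and let $\beta_t$ be the conditional expectation of $|p_\infty|^2$ at time $t$. The limit is in $G$, as the plain action belonging to $(x_\infty,y_\infty)$ shows. Since $a_0=0$, the equilibrium exists.

Conversely, let $(p_t,a_t,\beta_t)$ be the martingale of such an equilibrium. By (10), $a^0_\infty$ is at least the probability that $\mu$ assigns to bets. Its expectation is zero, so almost surely $\mu$ uses only plain actions. These all belong to points $(x,y)\in Z$ with $\psi(x)=p_\infty$. In particular $p_\infty$ is strictly positive, and by (10) $a^1_\infty$ is a convex combination of the corresponding numbers $y$. Thus every bi-convex $F$ satisfies

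$$F(\psi^{-1}(p_\infty),a^1_\infty)\le\max_ZF\quad\text{almost surely}.$$

The process $(\psi^{-1}(p_t),a^1_t)$ is a bi-martingale starting at $z_P$. As in the proof of Theorem 3, it follows that $F(z_P)\le\max_ZF$. Hence $z_P\in\hat Z$, and $P$ is non-negative. Q.E.D.

With a fixed finite number of rounds the game is finite, and the same question is decidable by Tarski's theorem on real closed fields. The undecidability is therefore due to the unbounded length of the conversation.

## 5. Conclusion

Finitely many inequalities express all that convexity implies on a finite domain. For bi-convexity in high dimension, there is a finite domain on which no effective list of conditions does so. The same obstacle occurs for bi-spans, rank-one convex hulls and equilibrium payoffs of long cheap talk.

The dimensions in the undecidability results come from a universal Diophantine equation. They are large, and we have not tried to reduce them. For $n=1$ the extension problem is a linear program, and for $n=37$ it need not be semi-algebraic. The least $n$ for which it is undecidable is not determined here.
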